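\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\hJ}{\widehat{\mathcal J}}
\newcommand{\hS}{\widehat S}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\po}{p_{\mathrm o}}
\newcommand{\ps}{p_{\mathrm s}}
\newcommand{\Es}{E_{\mathrm s}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact Special-Message Exponents for Universal Unequal Error Protection over Positive Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider block codes with one special message whose ordinary messages must be decoded on every discrete memoryless channel in a given class. For an arbitrary class, with or without feedback, we characterize in single-letter form the special-message exponents that one code sequence can attain simultaneously on all channels with positive transition probabilities. The optimal exponent is at least that of Moeini and Guill\'en i F\`abregas under the same reliability guarantee, and the difference is unbounded. Their optimized exponent is strictly improved on every positive asymmetric channel with binary input and output, at every positive rate below capacity. We also answer their open question in the negative. For a positive channel and a positive rate below capacity, no code that is reliable on a neighborhood of the channel attains the known-channel exponent, even with feedback.
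\end{abstract}

\section{Introduction}

In the \emph{message-wise unequal error protection} (UEP) problem of Borade, Nakibo\u{g}lu and Zheng~\cite{BNZ}, one message of a block code, such as an alarm, must be missed far less often than the others.

Fix finite alphabets $\mcl X$ and $\mcl Y$. For a discrete memoryless channel (DMC) $W:\mcl X\to\mcl Y$, write $W_x=W(\cdot|x)$. We call $W$ \emph{positive} if all its entries are positive, and denote the set of such channels by $\mcl W_+$. A code of length $n$ consists of a deterministic encoder and decoder for the messages $1,\ldots,\mathrm M_n$. Message $1$ is special and the rest are ordinary. With $M$ the transmitted message and $\hat M$ its estimate, let
\begin{equation}
\po(W)\triangleq\frac1{\mathrm M_n-1}\sum_{m=2}^{\mathrm M_n}\mathbb P_W[\hat M\ne m\,|\,M=m],
\qquad
\ps(W)\triangleq\mathbb P_W[\hat M\ne1\,|\,M=1].
\end{equation}
The aim is to drive $\po$ to zero at a given rate $R>0$ while maximizing
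\begin{equation}
\Es(W)\triangleq\liminf_{n\to\infty}-\frac1n\log\ps(W).
\end{equation}

Suppose that $W\in\mcl W_+$ is known and has capacity $C>R$. The optimal, or \emph{matched}, exponent is then~\cite{Borade,WCCW}
\begin{equation}
\mcl J(R)\triangleq\sup\Big\{\sum_{u\in\mcl X}\alpha(u)D(Q_uW\|W_u):\ \sum_{u\in\mcl X}\alpha(u)I(Q_u,W)>R\Big\},
\label{eq:matched}
\end{equation}
where $\alpha$ and the $Q_u$ are distributions on $\mcl X$. At capacity it becomes the red-alert exponent $\mcl J^\star\triangleq\max_uD(P_Y^\star\|W_u)$, with $P_Y^\star$ the capacity-achieving output distribution~\cite{BNZ}.

Moeini and Guill\'en i F\`abregas~\cite{MG} introduced the universal version of the problem. Their scheme has parameters $\alpha,Q\in\mcl P(\mcl X)$ and a threshold $\Delta$, which can be assumed to be at least $R$. It is reliable when $I(Q,W)>\Delta$, and their main theorem gives
\begin{equation}
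\Es(W)\ge\hJ_\alpha+\Delta-R,
\qquad
\hJ_\alpha\triangleq\min_{S\in\mcl P(\mcl Y)}\sum_u\alpha(u)D(S\|W_u).
\label{eq:MG}
\end{equation}
When the parameters are tuned to the channel, this bound approaches
\begin{equation}
\hJ(R)\triangleq\hJ+C-R,
\qquad
\hJ\triangleq\max_\alpha\hJ_\alpha=\min_S\max_uD(S\|W_u).
\label{eq:MGopt}
\end{equation}
They ask whether some other universal construction reaches $\mcl J(R)$. We know of no better universal bound, and of no converse other than the matched one.

Several related problems have been studied for unknown channels. Weinberger and Merhav~\cite{WM} derived random-coding exponents for joint detection and decoding under composite hypotheses. Universality is known to cost exponent in erasure decoding~\cite{HWM} and in variable-length coding with feedback~\cite{TT}. The obstruction found by Tchamkerten and Telatar in~\cite{TT} is a pair of binary symmetric channels (BSCs) with complementary crossover probabilities, and we use the same idea in Theorem~\ref{thm:cost}(b).

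A converse needs an operational meaning of universality, since unrestricted design parameters could simply describe $W$. We measure universality by the set of channels on which one and the same code works. For a nonempty set $\mcl V$ of DMCs, an \emph{$(R,\mcl V)$-sequence} is a sequence of codes with
\begin{equation}
\liminf_{n\to\infty}\frac1n\log\mathrm M_n\ge R
\qquad\text{and}\qquad
\po(V)\to0\ \text{ for every }V\in\mcl V.
\end{equation}
Every channel covered by the guarantee of~\cite{MG} lies in the \emph{threshold class}
\begin{equation}
\mcl V(Q,\Delta)\triangleq\{V:I(Q,V)\ge\Delta\}.
\end{equation}

In this paper we determine all exponent functions on $\mcl W_+$ that $(R,\mcl V)$-sequences can achieve, for every $\mcl V$, with and without feedback (Theorem~\ref{thm:main}). For threshold classes this adds an explicit nonnegative term to~\eqref{eq:MG}, and it gives a necessary and sufficient condition for~\eqref{eq:MG}, with the best $\alpha$, to be optimal when $R<\Delta$. We deduce that~\eqref{eq:MGopt} is strictly suboptimal for every positive asymmetric channel with binary input and output and every $0<R<C$ (Theorem~\ref{thm:binary}). Finally, we show that for positive $W$ and $0<R<C$, reliability on a neighborhood of $W$ rules out the exponent $\mcl J(R)$ (Theorem~\ref{thm:cost}).

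\emph{Notation:}
Logarithms are natural except in Section~\ref{sec:num}. We write $\mcl P(\mcl A)$ for the distributions on $\mcl A$, $QV$ for the output distribution of $V$ with input $Q$, and $I(Q,V)$ for the mutual information. Sequences are in boldface, and $\hat P_{\bs u\bs x\bs y}$ is a joint type. Distances between distributions or channels are in the maximum norm. The binary entropy and divergence are $h(\cdot)$ and $d(\cdot\|\cdot)$. The quantities $C$, $P_Y^\star$, $\mcl J$, $\mcl J^\star$, $\hJ_\alpha$ and $\hJ$ always refer to the channel $W$.

\section{Code Construction}
\label{sec:code}

A \emph{design} is a distribution $P\in\mcl P(\mcl X\times\mcl X)$ of a pair $(U,X)$. Here $U$ stands for a letter of the special codeword and $X$ for the letter of an ordinary codeword in the same position. For a channel $V$, let $(P\circ V)(u,x,y)=P(u,x)V(y|x)$. Fix a design $P$, a class $\mcl V$, a tolerance $\delta>0$, and a type $P_n$ of length $n$ within distance $1/n$ of $P$.

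\emph{Special message:}
The special codeword is a fixed sequence $\bs u$ whose type is the first marginal of $P_n$.

\emph{Ordinary messages:}
The ordinary codewords $\bs x_m$ are taken from
\begin{equation}
\mcl A_n\triangleq\{\bs x\in\mcl X^n:\hat P_{\bs u\bs x}=P_n\}
\end{equation}
by random selection and expurgation. The expurgation criterion is combinatorial, so one codebook serves all channels.

This codebook structure is that of the matched problem~\cite{Borade,WCCW}. The codebooks of~\cite{MG} correspond to product designs $P=\alpha\times Q$.

\emph{Decoder:}
Say that $\bs y$ \emph{accepts} $\bs x\in\mcl A_n$ if
\begin{equation}
\|\hat P_{\bs u\bs x\bs y}-P\circ V\|_\infty\le\delta\quad\text{for some }V\in\mcl V.
\label{eq:accept}
\end{equation}
If the output accepts $\bs x_m$ for exactly one ordinary message $m$, the decoder returns $m$. In all other cases it returns the special message.

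This is typicality decoding for a compound channel~\cite{CK}, with the special codeword included in the joint type. For $\mcl V=\mcl V(Q,\Delta)$ it involves only $P$, $Q$, $\Delta$ and $\delta$. It checks, approximately, that the empirical channel from $\bs x$ to $\bs y$ meets the threshold, and that $\bs y$ is empirically independent of $\bs u$ given $\bs x$. The second check replaces the comparison of subblock output types in~\cite{MG}. Unlike that comparison, it applies to non-product designs as well.

\emph{Feedback:}
With feedback, the $i$th input may depend on the message and on $Y^{i-1}$, and the length remains fixed. We use the standard training method for compound channels (see, e.g.,~\cite{SP}). Every message begins with the same training sequence of length $o(n)$. The terminals then agree on an estimate $\tilde V\in\mcl V$ and run the above code for the class $\{\tilde V\}$, with a design that depends on $\tilde V$.

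\section{Main Results}

For a design $P$ and channels $V,W$, define
\begin{equation}
I_P(V)\triangleq I(X;Y|U)\ \text{ under }P\circ V,
\qquad
D_P(V\|W)\triangleq\sum_{u,x}P(u,x)D(V_x\|W_u).
\end{equation}
The function $I_P(V)=H(Y|U)-H(Y|X)$ is continuous, concave in $P$ and convex in $V$. For positive $W$, the function $D_P(V\|W)$ is continuous in $(P,V)$, linear in $P$ and convex in $V$. With $P_{X|u}$ the conditional law of $X$ given $U=u$, the chain rule gives
\begin{equation}
D_P(V\|W)=I_P(V)+\sum_uP_U(u)D(P_{X|u}V\|W_u).
\label{eq:chain}
\end{equation}

We call a function $E:\mcl W_+\to[0,\infty)$ \emph{achievable} if some $(R,\mcl V)$-sequence has $\Es(W)\ge E(W)$ for all $W\in\mcl W_+$. Setting $E(W)=0$ removes the requirement at $W$.

\begin{theorem}\label{thm:main}
Let $R>0$, let $\mcl V$ be any nonempty set of DMCs, and let $E:\mcl W_+\to[0,\infty)$. Consider the condition
\begin{equation}
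I_P(V)\ge R
\qquad\text{and}\qquad
E(W)\le D_P(V\|W)-R\ \text{ for all }W\in\mcl W_+.
\label{eq:cond}
\end{equation}
\begin{enumerate}
\item[(a)] Without feedback, $E$ is achievable if and only if one design $P$ satisfies~\eqref{eq:cond} for every $V\in\mcl V$.
\item[(b)] With feedback, $E$ is achievable if and only if for every $V\in\mcl V$ some design $P$ satisfies~\eqref{eq:cond}.
\end{enumerate}
In both direct parts, the maximal error probability of the ordinary messages vanishes uniformly on $\mcl V$.
\end{theorem}

The theorem says that the special message is lost when $W$, driven by the special codeword, imitates an ordinary transmission over \emph{some} channel that the code must serve. Whenever $(R,\mcl V)$-sequences exist, the best exponents at a single $W\in\mcl W_+$, without and with feedback, are
\begin{align}
\mcl E(W)&=\max_{P:\ \inf_{V\in\mcl V}I_P(V)\ge R}\ \ \inf_{V\in\mcl V}D_P(V\|W)-R,
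\label{eq:Eopt}\\
\mcl E_{\mathrm f}(W)&=\inf_{V\in\mcl V}\ \ \max_{P:\ I_P(V)\ge R}D_P(V\|W)-R.
\end{align}
From now on, codes have no feedback unless we say otherwise.

We first evaluate the theorem for threshold classes. For $W\in\mcl W_+$, let $S_\alpha(y)\propto\prod_uW(y|u)^{\alpha(u)}$. Expanding the logarithms shows that
\begin{equation}
\sum_u\alpha(u)D(S\|W_u)=\hJ_\alpha+D(S\|S_\alpha)\quad\text{for all }S\in\mcl P(\mcl Y).
\label{eq:geo}
\end{equation}
Let $\alpha^\star$ maximize $\hJ_\alpha$, and put $\hS=S_{\alpha^\star}$. By~\eqref{eq:geo}, any minimizer $S$ in~\eqref{eq:MGopt} equals $\hS$. Hence $D(\hS\|W_u)\le\hJ$ for all $u$, with equality when $\alpha^\star(u)>0$.

\begin{corollary}\label{cor:threshold}
Let $0<R\le\Delta$ and let $\mcl V=\mcl V(Q,\Delta)$ be nonempty. For every $\alpha$, one $(R,\mcl V)$-sequence satisfies, for all $W\in\mcl W_+$,
\begin{equation}
\Es(W)\ge\hJ_\alpha+\Delta-R+G_\alpha,
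\qquad
G_\alpha\triangleq\min_{V\in\mcl V(Q,\Delta)}D(QV\|S_\alpha).
\label{eq:improved}
\end{equation}
We have $G_\alpha>0$ exactly when every coupling of $Q$ and $S_\alpha$ has mutual information below $\Delta$. If $Q$ is uniform, every achievable function is bounded on all of $\mcl W_+$ by the right-hand side of~\eqref{eq:improved} for a single $\alpha$.
\end{corollary}

Thus~\eqref{eq:improved} improves~\eqref{eq:MG} with no change of parameters, for instance whenever $H(S_\alpha)<\Delta$. Section~\ref{sec:num} shows that the gain is unbounded. For nonuniform $Q$, other designs can gain even when $G_\alpha=0$. The next result identifies exactly when a gain is possible.

\begin{proposition}\label{prop:criterion}
Let $W\in\mcl W_+$, let $0<R<\Delta$, and let $\mcl V=\mcl V(Q,\Delta)$ be nonempty. Then $\mcl E(W)\ge\hJ+\Delta-R$. Equality holds if and only if there is a random channel $\mathsf V$, taking finitely many values in $\mcl V$, such that
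\begin{equation}
\mathbb E\,D(\mathsf V_x\|W_u)\le\hJ+\Delta\quad\text{for all }u,x\in\mcl X.
\label{eq:criterion}
\end{equation}
\end{proposition}

For asymmetric binary channels and capacity-achieving $Q$, no such random channel exists.

\begin{theorem}\label{thm:binary}
Let $\mcl X=\mcl Y=\{0,1\}$, let $W\in\mcl W_+$ not be a BSC, and let $0<R<C$. Let $Q$ achieve the capacity of $W$, and take $\mcl V=\mcl V(Q,\Delta)$. Then
\begin{equation}
\mcl E(W)>\hJ+\Delta-R\quad\text{for every }\Delta\in(R,C].
\end{equation}
Moreover, $\mcl E(W)>\hJ(R)$ for all $\Delta\le C$ sufficiently close to $C$.
\end{theorem}

We turn to the question left open in~\cite{MG}. As in that paper, a channel is \emph{symmetric} if any two rows, and any two columns, agree up to a permutation.

\begin{theorem}\label{thm:cost}
Let $W\in\mcl W_+$ and $0<R<C$.
\begin{enumerate}
\item[(a)] Suppose that $\mcl V$ contains the channel with rows $(1-t)W_x+t\hS$ for some $t\in(0,1)$. Then every $(R,\mcl V)$-sequence, with or without feedback, has $\Es(W)\le\mcl J(R)-tC$.
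\item[(b)] Suppose that $W$ is symmetric and that $\mcl V$ contains every channel obtained from $W$ by relabeling the outputs. Then every $(R,\mcl V)$-sequence has $\Es(W)\le\hJ(R)<\mcl J(R)$.
\item[(c)] Suppose that $W$ has a unique capacity-achieving input distribution $Q$ and that $\mcl V=\mcl V(Q,C)$. Then $\lim_{R\uparrow C}\mcl E(W)=\mcl J^\star$ if and only if $\hJ=\mcl J^\star$.
\end{enumerate}
\end{theorem}

By part~(a), a code that is reliable on a neighborhood of $W$ cannot attain $\mcl J(R)$ at $W$. In particular, no code sequence is reliable and attains the matched exponent throughout an open set of such channels. Parts~(b) and~(c) show that a loss can remain even when the threshold is tuned to $W$, as in~\eqref{eq:MGopt}. Part~(b) also proves that the tuned scheme of~\cite{MG} is optimal for positive symmetric channels at all rates in $(0,C)$.

On the BSC, the loss in part~(b) disappears if we allow feedback or narrow the class.

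\begin{proposition}\label{prop:bsc}
Let $\mcl X=\mcl Y=\{0,1\}$ and $0<R<\Delta<\log2$. Define $p_\Delta<\frac12<\sigma$ by $h(p_\Delta)=\log2-\Delta$ and $h(\sigma)=h(p_\Delta)+R$. Consider either of the following settings:
\begin{enumerate}
\item[(i)] there is feedback, and $\mcl V$ consists of all channels with capacity at least $\Delta$;
\item[(ii)] there is no feedback, and $\mcl V=\{\BSC(p'):0\le p'\le p_\Delta\}$.
\end{enumerate}
One $(R,\mcl V)$-sequence attains $\Es(\BSC(p))=d(\sigma\|p)$ for all $p\in(0,\frac12)$, and none does better at any such $p$. At $p=p_\Delta$ this exponent equals $\mcl J(R)$.
\end{proposition}

The matched exponent of the BSC is known; see~\cite[Sec.~I]{NSD}. The point of~(i) is that it is compatible with reliability on every binary channel of at least the same capacity.

\begin{remark}\label{rem:zeros}
The channels in $\mcl V$ may have zero entries. Positivity is assumed only for the channel $W$ at which the exponent is evaluated. If $W$ has zeros, the codes of Theorem~\ref{thm:main}(a) still satisfy $\Es(W)\ge\min_VD_P(V\|W)-R$, with $V$ ranging over the closure of $\mcl V$, but we claim no converse. If $\inf_{V\in\mcl V}I_P(V)>R$, these codes can be given exactly $\lceil e^{nR}\rceil$ messages.
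\end{remark}

\section{Numerical Examples}
\label{sec:num}

This section uses bits. Our first example has $W(1|0)=\varepsilon\le10^{-2}$ and $W(1|1)=\frac12$. Take $Q$ uniform, $\Delta=h(\frac15)-\frac12h(\frac25)\approx0.236$ and $0<R<\Delta$. Since $I(Q,W)>0.27$, the channel lies in $\mcl V(Q,\Delta)$.

Among channels with output probability $(QV)(1)=s\le\frac12$, convexity shows that the largest mutual information is $h(s)-\frac12h(2s)$, which increases with $s$. The output probabilities available in $\mcl V(Q,\Delta)$ therefore form the interval $[\frac15,\frac45]$. Corollary~\ref{cor:threshold} and~\eqref{eq:geo} give
\begin{equation}
\mcl E(W)+R-\Delta
=\max_\alpha\min_{1/5\le s\le4/5}\big[\alpha(0)d(s\|\varepsilon)+\alpha(1)d(s\|\tfrac12)\big]
=d(\tfrac15\|\varepsilon).
\end{equation}
The last equality follows by taking $\alpha(0)=1$ for the lower bound and $s=\frac15$ for the upper bound. Table~\ref{tab:asym} compares this optimum with~\eqref{eq:MG}. As $\varepsilon\to0$ the optimum tends to infinity. In contrast, $\hJ\le1$ and $C\le1$, so even the fully tuned exponent $\hJ(R)$ stays below two bits.

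\begin{table}[ht]
\centering
\caption{Exponent plus rate for the asymmetric channel, with the same $Q$ and $\Delta$}
\label{tab:asym}
\begin{tabular}{l|ccc}
$\varepsilon$ & $10^{-2}$ & $10^{-3}$ & $10^{-6}$\\\hline
Bound~\eqref{eq:MG} with the best $\alpha$ & 0.63 & 0.77 & 0.95\\
Optimum & 0.85 & 1.51 & 3.50
\end{tabular}
\end{table}

Our second example is the $\BSC(0.11)$, also considered in~\cite{MG}. Let $\mcl V=\mcl V(Q,C)$ with $Q$ uniform. Without feedback the optimum is $\hJ(R)$, by Corollary~\ref{cor:threshold} and Theorem~\ref{thm:cost}(b). With feedback it is $\mcl J(R)$, by Proposition~\ref{prop:bsc} and the converse in Theorem~\ref{thm:main}(b). Table~\ref{tab:bsc} lists both.

\begin{table}[ht]
\centering
\caption{Optimal exponents for the $\BSC(0.11)$ and the class $\mcl V(Q,C)$}
\label{tab:bsc}
\begin{tabular}{l|ccc}
$R$ & 0.10 & 0.25 & 0.40\\\hline
Without feedback & 1.08 & 0.93 & 0.78\\
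With feedback & 2.14 & 1.79 & 1.33
\end{tabular}
\end{table}

Finally, the ternary example of~\cite{MG} has an invertible transition matrix, so its capacity-achieving input is unique. The computation reported there has $\hJ<\mcl J^\star$. By Theorem~\ref{thm:cost}(c), no code without feedback that has the same guarantee attains $\mcl J^\star$ as $R\uparrow C$.

\section{Proofs}

Let $k=|\mcl X|^2|\mcl Y|$. For $T\in\mcl P(\mcl X\times\mcl X\times\mcl Y)$, put
\begin{equation}
g_W(T)\triangleq-H_T(Y|U,X)-\sum_{u,x,y}T(u,x,y)\log W(y|u),
\end{equation}
so that $g_W(P\circ V)=D_P(V\|W)$. Let $\omega$ be the modulus of continuity of $T\mapsto I_T(X;Y|U)$. For positive $W$, let $\omega_W$ be that of $g_W$. Both tend to zero at zero, and neither depends on $P$ or $\mcl V$.

\begin{lemma}\label{lem:code}
Let $\delta\ge4/n$ and $N\ge1$. For every design $P$ and nonempty class $\mcl V$, the construction of Section~\ref{sec:code} yields a code without feedback that has $N$ ordinary messages and the following properties.
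\begin{enumerate}
\item[(a)] On every channel $V'$ within distance $\delta/2$ of a member of $\mcl V$, each ordinary message has error probability at most
\begin{equation}
2ke^{-n\delta^2/8}+4N(n+1)^{3k}\exp\Big(-n\Big[\inf_{V\in\mcl V}I_P(V)-\omega(\delta)\Big]\Big).
\label{eq:lem-a}
\end{equation}
\item[(b)] For every $W\in\mcl W_+$,
\begin{equation}
\ps(W)\le N(n+1)^k\exp\Big(-n\Big[\inf_{V\in\mcl V}D_P(V\|W)-\omega_W(\delta)\Big]\Big).
\label{eq:lem-b}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We use the standard type-counting bounds of~\cite[Ch.~2]{CK}. Let $\bs X$ be uniform on $\mcl A_n$ and fix $\bs y$. We have $|\mcl A_n|\ge(n+1)^{-k}e^{nH_{P_n}(X|U)}$, and at most $e^{nH_T(X|U,Y)}$ sequences $\bs x$ satisfy $\hat P_{\bs u\bs x\bs y}=T$. Summing over the at most $(n+1)^k$ types allowed by~\eqref{eq:accept} gives
\begin{equation}
\mathbb P[\bs y\text{ accepts }\bs X]\le\beta\triangleq(n+1)^{2k}\exp\Big(-n\Big[\inf_{V\in\mcl V}I_P(V)-\omega(\delta)\Big]\Big).
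\end{equation}

Draw $2N$ codewords independently and uniformly from $\mcl A_n$. The \emph{shells} of $\bs x_m$ are the nonempty sets $\{\bs y:\hat P_{\bs u\bs x_m\bs y}=T\}$. For each shell, consider the fraction of its elements that accept some $\bs x_{m'}$ with $m'\ne m$. Let $\kappa_m$ be the sum of these fractions. Conditioning on the $m$th codeword gives $\mathbb E\kappa_m\le2N(n+1)^k\beta$.

Fix a codebook in which the average of the $\kappa_m$ obeys this bound, and keep the $N$ codewords with the smallest $\kappa_m$. Each of them has $\kappa_m\le4N(n+1)^k\beta$, and deleting the others cannot increase $\kappa_m$. For any DMC $V'$, the probability $V'^n(\bs y|\bs x_m)$ is constant on each shell. So, on every DMC, the probability that a wrong codeword is accepted is at most $\kappa_m$. This is the second term of~\eqref{eq:lem-a}.

Now let $\|V'-V\|_\infty\le\delta/2$ with $V\in\mcl V$, and send $\bs x_m$ over $V'$. Each entry of $\hat P_{\bs u\bs x_m\bs Y}$ is an average of $n$ independent indicators. The mean of this type is $P_n\circ V'$, which is within $1/n+\delta/2\le3\delta/4$ of $P\circ V$. By Hoeffding's inequality with deviation $\delta/4$, the output fails to accept $\bs x_m$ with probability at most $2ke^{-n\delta^2/8}$. This proves~(a).

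The special message is lost only if some ordinary codeword is accepted. A shell of type $T$ has at most $e^{nH_T(Y|U,X)}$ elements, so its probability under $W^n(\cdot|\bs u)$ is at most $e^{-ng_W(T)}$. Therefore
\begin{equation}
\ps(W)\le N(n+1)^k\max_Te^{-ng_W(T)},
\label{eq:shell}
\end{equation}
where $T$ ranges over the types within $\delta$ of some $P\circ V$ with $V\in\mcl V$. Part~(b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Achievability without feedback.}
Let $P$ satisfy~\eqref{eq:cond} for all $V\in\mcl V$. For large $n$, apply Lemma~\ref{lem:code} with
\begin{equation}
\delta_n=n^{-1/4},\qquad N_n=\big\lceil\exp\big(n[R-\omega(\delta_n)]-\sqrt n\big)\big\rceil.
\end{equation}
Then $\frac1n\log N_n\to R$, and~\eqref{eq:lem-a} is at most
\begin{equation}
\epsilon_n\triangleq2ke^{-\sqrt n/8}+8(n+1)^{3k}e^{-\sqrt n}\longrightarrow0.
\end{equation}
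By~\eqref{eq:lem-b}, $\Es(W)\ge\inf_{V\in\mcl V}D_P(V\|W)-R\ge E(W)$ for every $W\in\mcl W_+$.

\emph{Achievability with feedback.}
For each $V\in\mcl V$, choose a design $P^V$ satisfying~\eqref{eq:cond}. Let $\ell=\lceil n^{3/4}\rceil$, $n'=n-|\mcl X|\ell$ and $\delta=\delta_{n'}$. The encoder first sends each input letter $\ell$ times, and both terminals compute the empirical channel $\hat V$. By a fixed rule they select $\tilde V\in\mcl V$ within $\delta/4$ of $\hat V$ if one exists, and a fixed member of $\mcl V$ otherwise. The last $n'$ channel uses carry the code of Lemma~\ref{lem:code} with design $P^{\tilde V}$, class $\{\tilde V\}$ and $N_{n'}$ ordinary messages.

Let the channel be $V\in\mcl V$. By Hoeffding's inequality, $\|\hat V-V\|_\infty\le\delta/4$ except with probability at most $2|\mcl X||\mcl Y|e^{-\ell\delta^2/8}$. This bound vanishes because $\ell\delta^2\ge n^{1/4}$. Outside the exceptional event, $\|\tilde V-V\|_\infty\le\delta/2$, so each ordinary message has conditional error probability at most $\epsilon_{n'}$. These bounds are uniform in $V$ and in the message.

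For the special message,~\eqref{eq:lem-b} applies conditionally on every training outcome, whether or not the estimate is accurate. Hence
\begin{equation}
\ps(W)\le N_{n'}(n'+1)^k\exp\big(-n'[E(W)+R-\omega_W(\delta)]\big).
\end{equation}
Since $n'/n\to1$, the rate tends to $R$ and $\Es(W)\ge E(W)$.

\emph{Converse.}
We combine Fano's inequality with data processing, as in the matched converses of~\cite{BNZ,NGZC}. The difference is that the ordinary and special messages are sent over different channels.

Take a code with encoding maps $f_i(m,y^{i-1})$ and $N=\mathrm M_n-1$ ordinary messages. Let $M$ be uniform on the ordinary messages and let the channel be $V\in\mcl V$. Define
\begin{equation}
X_i=f_i(M,Y^{i-1}),\qquad U_i=f_i(1,Y^{i-1}),\qquad
\bar P_n(u,x)=\frac1n\sum_{i=1}^n\mathbb P[U_i=u,\,X_i=x].
\end{equation}
The time-averaged law of $(U_i,X_i,Y_i)$ is $\bar P_n\circ V$, and $H(\bs Y|M)=\sum_iH(Y_i|X_i)$. Since $U_i$ is a function of $Y^{i-1}$, Fano's inequality and concavity give
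\begin{equation}
(1-\po(V))\log N-\log2\le I(M;\bs Y)\le\sum_{i=1}^n\big[H(Y_i|U_i)-H(Y_i|X_i)\big]\le nI_{\bar P_n}(V).
\label{eq:fano}
\end{equation}

Let $\mu$ be the law of $\bs Y$. For $W\in\mcl W_+$, let $\nu(\bs y)=\prod_iW(y_i|f_i(1,y^{i-1}))$ be the output law of the special message over $W$. Then
\begin{align}
D(\mu\|\nu)
&=-I(M;\bs Y)-\sum_{i=1}^nH(Y_i|X_i)-\sum_{i=1}^n\mathbb E\log W(Y_i|U_i)\nonumber\\
&=nD_{\bar P_n}(V\|W)-I(M;\bs Y).
\end{align}
The event $\{\hat M\ne1\}$ has probability at least $1-\po(V)$ under $\mu$, and probability $\ps(W)$ under $\nu$. Data processing gives $D(\mu\|\nu)\ge(1-\po(V))\log\frac1{\ps(W)}-\log2$. Together with the first inequality of~\eqref{eq:fano}, this yields
\begin{equation}
(1-\po(V))\log\frac{N}{\ps(W)}\le nD_{\bar P_n}(V\|W)+\log4.
\label{eq:conv}
\end{equation}

Now consider an $(R,\mcl V)$-sequence that achieves $E$. The design $\bar P_n$ does not depend on $W$. Pass to a subsequence on which it converges to some $P$. Then~\eqref{eq:fano} gives $I_P(V)\ge R$, and~\eqref{eq:conv} gives $\Es(W)\le D_P(V\|W)-R$ for all $W\in\mcl W_+$. This proves the converse in~(b). Without feedback, $\bar P_n$ does not depend on $V$ either. One subsequence and one limit $P$ then serve all $V\in\mcl V$, which proves the converse in~(a).
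\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:zeros}]
Inequality~\eqref{eq:shell} holds for every $W$, with $g_W$ possibly infinite, and $g_W$ is lower semicontinuous. As $\delta_n\to0$, every limit point of the maximizing types has the form $P\circ V$ with $V$ in the closure of $\mcl V$. This gives the first claim. For the second, take $N=\lceil e^{nR}\rceil-1$ in Lemma~\ref{lem:code}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
On $\mcl V$ we have $I_{\alpha\times Q}(V)=I(Q,V)\ge R$. By~\eqref{eq:chain} and~\eqref{eq:geo},
\begin{equation}
D_{\alpha\times Q}(V\|W)=\hJ_\alpha+I(Q,V)+D(QV\|S_\alpha).
\label{eq:product}
\end{equation}
Replacing each row $V_x$ by $(1-t)V_x+tQV$ preserves $QV$. As $t$ goes from $0$ to $1$, it also takes $I(Q,V)$ continuously to zero. So the minimum defining $G_\alpha$ is attained by a channel with $I(Q,V)=\Delta$, and
\begin{equation}
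\min_{V\in\mcl V}D_{\alpha\times Q}(V\|W)=\hJ_\alpha+\Delta+G_\alpha.
\label{eq:productmin}
\end{equation}
Theorem~\ref{thm:main}(a) gives~\eqref{eq:improved}. Since $\mcl V$ is compact, $G_\alpha=0$ exactly when $QV=S_\alpha$ for some $V\in\mcl V$, which is the coupling condition.

If $Q$ is uniform, $\mcl V$ is closed under permutations of the rows. Let $P$ be any design and put $\alpha=P_U$. The average of $D_P(V'\|W)$ over all row permutations $V'$ of $V$ is $D_{\alpha\times Q}(V\|W)$. Hence $\min_{V\in\mcl V}D_P(V\|W)$ is at most~\eqref{eq:productmin} for every $W\in\mcl W_+$. The converse in Theorem~\ref{thm:main}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
Let $\Phi(P)=\min_{V\in\mcl V}D_P(V\|W)$, which is concave in $P$, and let $P_0=\alpha^\star\times Q$. By~\eqref{eq:productmin}, $\Phi(P_0)\ge\hJ+\Delta$, which gives the lower bound.

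The matrices $(D(V_x\|W_u))_{u,x}$ with $V\in\mcl V$ form a compact set, so their convex hull is compact. The minimax theorem for bilinear functions gives
\begin{equation}
\max_P\Phi(P)=\min_{\mathsf V}\max_{u,x}\mathbb E\,D(\mathsf V_x\|W_u),
\end{equation}
where $P$ is unconstrained and $\mathsf V$ takes finitely many values in $\mcl V$. If~\eqref{eq:criterion} can be satisfied, it follows that $\mcl E(W)\le\hJ+\Delta-R$.

Otherwise some $P_1$ has $\Phi(P_1)>\hJ+\Delta$. Take
\begin{equation}
P=(1-\theta)P_0+\theta P_1,\qquad0<\theta<1-R/\Delta.
\label{eq:mix}
\end{equation}
By concavity, $\Phi(P)>\hJ+\Delta$, and $I_P(V)\ge(1-\theta)I(Q,V)>R$ on $\mcl V$. Hence $\mcl E(W)>\hJ+\Delta-R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
We first show that $Q$ is not uniform. Write the two values $W(1|x)$ as $c\pm z$ with $z>0$. If the uniform input achieved capacity, the optimality conditions would give $d(c+z\|c)=d(c-z\|c)$. By Taylor's formula,
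\begin{equation}
d(c\pm z\|c)=\int_0^z\frac{z-r}{(c\pm r)(1-c\mp r)}\,dr.
\end{equation}
The two denominators differ by $2r(1-2c)$. Equality therefore forces $c=\frac12$, and $W$ would be a BSC. Also, $Q$ has full support because $C>0$. Put $q_x=Q(x)$ and label the inputs so that $0<q_1<q_0$.

Fix $\Delta\in(R,C]$, and suppose that some $\mathsf V$ satisfies~\eqref{eq:criterion}. The rows of $W$ differ, so $\hJ>0$, whereas $\hJ_\alpha=0$ for a point mass $\alpha$. Thus $\alpha^\star$ has full support, and $D(\hS\|W_0)=D(\hS\|W_1)=\hJ$. Averaging~\eqref{eq:criterion} with weights $\alpha^\star\times Q$ and using~\eqref{eq:product}, we obtain
\begin{equation}
\mathbb E\big[I(Q,\mathsf V)+D(Q\mathsf V\|\hS)\big]\le\Delta.
\end{equation}
Since $I(Q,\mathsf V)\ge\Delta$, almost surely $I(Q,\mathsf V)=\Delta$ and $Q\mathsf V=\hS$. All four weights are positive, so all four inequalities in~\eqref{eq:criterion} are equalities.

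The function $S\mapsto D(S\|W_0)-D(S\|W_1)$ is affine and nonconstant in $S(1)$, and it vanishes at $\hS$. Its expected value at $\mathsf V_x$ is zero, so $\mathbb E\mathsf V_x=\hS$. It follows that $\mathbb E\,D(\mathsf V_x\|W_u)=\mathbb E\,D(\mathsf V_x\|\hS)+\hJ$. We have shown that
\begin{equation}
\mathbb E\mathsf V_0=\mathbb E\mathsf V_1=\hS,
\qquad
\mathbb E\,D(\mathsf V_0\|\hS)=\mathbb E\,D(\mathsf V_1\|\hS).
\label{eq:balance}
\end{equation}

We next show that~\eqref{eq:balance} is impossible. Let $s=\hS(1)$ and $\phi(r)=d(s+r\|s)$. The channels with $QV=\hS$ have the form $V(1|0)=s-t/q_0$, $V(1|1)=s+t/q_1$, and their mutual information is
\begin{equation}
\psi(t)=q_0\phi(-t/q_0)+q_1\phi(t/q_1).
\end{equation}
This function is strictly convex with minimum $\psi(0)=0$, so $\psi(t)=\Delta$ has at most one root of each sign. The parameter $\mathsf t$ of $\mathsf V$ is such a root and has mean zero. It therefore takes exactly two values, $a$ and $-b$ with $a,b>0$, and $\psi(a)=\psi(-b)$.

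For an interval $K$ with $0$ in its interior, let $L(K)=\mathbb E\phi(Z)$, where $Z$ is the mean-zero variable supported on the endpoints of $K$. If $K'\subsetneq K$, then $L(K')<L(K)$. Indeed, $L(K)$ is the value at $0$ of the chord of $\phi$ over $K$, and $\phi$ lies strictly below that chord in the interior of $K$. In this notation,
\begin{equation}
\psi(a)=L([-a/q_0,\,a/q_1]),\qquad\psi(-b)=L([-b/q_1,\,b/q_0]).
\end{equation}
Suppose that $a/q_1<b/q_0$. Then $a<b$, so $a/q_0<b/q_1$, and the first interval lies strictly inside the second. This contradicts $\psi(a)=\psi(-b)$. Hence $b/q_0\le a/q_1$. The same argument with the intervals exchanged gives $a/q_0\le b/q_1$. Consequently
\begin{equation}
[-a/q_0,\,b/q_0]\subsetneq[-b/q_1,\,a/q_1],
\end{equation}
where the inclusion is strict because $q_1<q_0$. The endpoints of these intervals are the values of the mean-zero variables $\mathsf V(1|0)-s$ and $\mathsf V(1|1)-s$, respectively. Thus $\mathbb E\,D(\mathsf V_0\|\hS)<\mathbb E\,D(\mathsf V_1\|\hS)$, contradicting~\eqref{eq:balance}. Proposition~\ref{prop:criterion} now gives the first claim.

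For the second claim, fix the design~\eqref{eq:mix} obtained for $\Delta=C$. When $\Delta$ is close to $C$, it satisfies $I_P(V)\ge(1-\theta)\Delta>R$ on $\mcl V(Q,\Delta)$. As $\Delta\uparrow C$, the compact sets $\mcl V(Q,\Delta)$ decrease to $\mcl V(Q,C)$. The minimum of $D_P(V\|W)$ over them therefore tends to the minimum over $\mcl V(Q,C)$, which exceeds $\hJ+C$.
\end{proof}

The remaining proofs use the matched exponent in the following form.

\begin{lemma}\label{lem:matched}
For $W\in\mcl W_+$ and $0<R<C$,
\begin{equation}
\mcl J(R)+R=\max_{P:\,I_P(W)\ge R}D_P(W\|W)\ \ge\ \mcl J^\star+C\ \ge\ \hJ+C.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:matched} and~\eqref{eq:chain}, $\mcl J(R)$ is the supremum of $D_P(W\|W)-I_P(W)$ subject to $I_P(W)>R$. So $\mcl J(R)+R$ is at most the stated maximum.

Let $P^\bullet$ be a design in which $U$ is a fixed letter attaining $\mcl J^\star$ and $X$ is capacity-achieving. Let $P^\circ$ be a point mass on a pair maximizing $D(W_x\|W_u)$. Take any $P$ with $I_P(W)\ge R$. Mixing in an arbitrarily small amount of $P^\bullet$ makes this inequality strict, by concavity. Moving from there toward $P^\circ$ does not decrease $D_P(W\|W)$. Since $I_{P^\circ}(W)=0$, we can stop when $I_P(W)$ exceeds $R$ by an arbitrarily small amount. This proves the equality.

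The inequalities follow from $D_{P^\bullet}(W\|W)=\mcl J^\star+C$ and from taking $S=P_Y^\star$ in~\eqref{eq:MGopt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
(a) Let $V$ be the given channel. The converse in Theorem~\ref{thm:main} provides a design $P$ with $I_P(V)\ge R$ and $\Es(W)\le D_P(V\|W)-R$. By convexity, $R\le I_P(V)\le(1-t)I_P(W)$, so Lemma~\ref{lem:matched} gives $D_P(W\|W)\le\mcl J(R)+R$. Using convexity again, together with $D(\hS\|W_u)\le\hJ$, we get
\begin{equation}
\Es(W)\le(1-t)(\mcl J(R)+R)+t\hJ-R=\mcl J(R)-t\big(\mcl J(R)+R-\hJ\big)\le\mcl J(R)-tC.
\end{equation}

(b) Let $S_{\mathrm u}$ be uniform on $\mcl Y$. For a symmetric channel, $C=\log|\mcl Y|-H(W_x)$ and $\mcl J^\star=D(S_{\mathrm u}\|W_u)$ for all $x$ and $u$. Moreover, $S_\alpha=S_{\mathrm u}$ for uniform $\alpha$, so $\hJ=\mcl J^\star$, as shown in~\cite{MG}. Let $W^\pi$ be $W$ with its outputs relabeled by the permutation $\pi$. For every $u$ and $x$,
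\begin{equation}
\frac1{|\mcl Y|!}\sum_\pi D(W^\pi_x\|W_u)=-H(W_x)-\frac1{|\mcl Y|}\sum_y\log W(y|u)=C+\mcl J^\star.
\end{equation}
Every design therefore has $\min_\pi D_P(W^\pi\|W)\le C+\mcl J^\star$. Theorem~\ref{thm:main}(a) gives $\Es(W)\le\hJ(R)$.

For the strict inequality, let $P$ be uniform on $\mcl X\times\mcl X$. Then $I_P(W)=C>R$ and $D_P(W\|W)=C+\mcl J^\star$. The latter is an average of the numbers $D(W_x\|W_u)$, which vanish for $u=x$ but are not all zero. A small step toward $P^\circ$ thus increases it strictly and keeps $I_P(W)\ge R$. Lemma~\ref{lem:matched} gives $\mcl J(R)>\hJ(R)$.

(c) As $R\uparrow C$, the compact feasible sets in~\eqref{eq:Eopt} decrease to the feasible set for $R=C$. The objective is upper semicontinuous in $P$, so the limit of $\mcl E(W)$ is its value at $R=C$. Since $W\in\mcl V$ and $Q$ is unique, the feasible designs at that rate are exactly the products $\alpha\times Q$. By~\eqref{eq:productmin}, the limit is $\max_\alpha(\hJ_\alpha+G_\alpha)$. This maximum is attained and is at least $\hJ$.

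If $S_\alpha=P_Y^\star$, then $G_\alpha=0$ and $\hJ_\alpha+G_\alpha\le\hJ$. Suppose instead that $S_\alpha\ne P_Y^\star$. For small $\eta>0$, the rows $V_x=W_x+\eta(W_x-P_Y^\star)$ define a channel. It has $QV=P_Y^\star$ and, by convexity, $I(Q,V)\ge(1+\eta)C$. Mixing a small amount of $S_\alpha$ into every row keeps this channel in $\mcl V$ and strictly decreases $D(QV\|S_\alpha)$. Hence, by~\eqref{eq:geo},
\begin{equation}
\hJ_\alpha+G_\alpha<\hJ_\alpha+D(P_Y^\star\|S_\alpha)=\sum_u\alpha(u)D(P_Y^\star\|W_u)\le\mcl J^\star.
\end{equation}
Since $\hJ\le\mcl J^\star$, the maximum equals $\mcl J^\star$ if and only if $\hJ=\mcl J^\star$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bsc}]
Let $W=\BSC(p)$ with $p\in(0,\frac12)$. For the converse, apply Theorem~\ref{thm:main} with $V=\BSC(p_\Delta)$, which belongs to both classes. Let $I_P(V)\ge R$, and put $\tau=\mathbb P[Y\ne U]$ under $P\circ V$. Then $R\le H(Y|U)-h(p_\Delta)\le h(\tau)-h(p_\Delta)$, so $\tau\le\sigma$. Since $p<\frac12$,
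\begin{equation}
D_P(V\|W)=-h(p_\Delta)+\tau\log\frac1p+(1-\tau)\log\frac1{1-p}\le R+d(\sigma\|p).
\label{eq:bscconv}
\end{equation}

For achievability, consider a design in which $U$ is a constant $u$. Suppose that
\begin{equation}
I(P_X,V)\ge R\qquad\text{and}\qquad s\triangleq(P_XV)(1-u)\ge\sigma.
\label{eq:bscdesign}
\end{equation}
Then~\eqref{eq:chain} gives $D_P(V\|W)\ge R+d(s\|p)\ge R+d(\sigma\|p)$ for all $p\in(0,\frac12)$ at once. By Theorem~\ref{thm:main}, it suffices to find such a design for each $V$ in setting~(i), and one such design for all $V$ in setting~(ii).

In setting~(i), let $V$ have capacity $C_V\ge\Delta$. Choose $u$ so that its capacity-achieving output distribution gives probability $s^\star\ge\frac12$ to the letter $1-u$. Both rows of $V$ are at divergence $C_V$ from that distribution. Hence $I(P_X,V)=C_V-d(s\|s^\star)$ for every $P_X$. Move $P_X$ from the capacity-achieving input toward the point mass that maximizes $s$, and stop when $I(P_X,V)=R$. At that point $s\ge s^\star\ge\frac12$, and
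\begin{equation}
d(s\|\tfrac12)\ge d(s\|s^\star)=C_V-R\ge\Delta-R=d(\sigma\|\tfrac12).
\end{equation}
So $s\ge\sigma$, and~\eqref{eq:bscdesign} holds.

In setting~(ii), take $u=0$. Since $\frac12<\sigma<1-p_\Delta$, there is $q=P_X(1)\in(\frac12,1)$ with $\frac12+(q-\frac12)(1-2p_\Delta)=\sigma$. Both inequalities of~\eqref{eq:bscdesign} are then equalities for $\BSC(p_\Delta)$. For $p'\le p_\Delta$, we have $s=\frac12+(q-\frac12)(1-2p')\ge\sigma$. The mutual information is at least $R$ because $\BSC(p_\Delta)$ is a degraded version of $\BSC(p')$.

Finally, let $p=p_\Delta$. The last design attains the bound~\eqref{eq:bscconv} with $V=W$, so Lemma~\ref{lem:matched} gives $\mcl J(R)=d(\sigma\|p_\Delta)$.
\end{proof}

\end{document}
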